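# The Minimax Loss of Global Optimization in High-Dimensional Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expensive function is to be maximized over the unit ball or the unit sphere of $\mathbb R^n$ from $N$ exact values. It is known only to have norm at most one in the native space of a fixed radial kernel that is positive definite in every dimension. We study the smallest worst-case expected optimality gap of a randomized strategy as $n\to\infty$. For entire kernels, such as the Gaussian, we determine the limit of this gap when $N/n\to\alpha>0$. The limit is positive for $\alpha<1$, vanishes for $\alpha\ge1$, and has a closed form on the sphere. Thus $n$ evaluations suffice asymptotically, although no deterministic strategy makes the gap vanish with polynomially many. For Matérn and inverse multiquadric kernels the gap tends to zero if and only if $N/n\to\infty$. Only evaluations are counted, and the optimal strategy requires values of very high precision.

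**Keywords:** global optimization, minimax optimization, radial basis functions, randomized algorithms

## 1 Introduction

Consider the problem of finding

$$f^*=\max_{x\in\Omega}f(x),\tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and each value of $f$ is costly. Jakobsson, Lindroth and Strömberg [7] treat (1) as a decision problem. To a function set $\mathcal F$, a reference set $D$ and an evaluation set $E$ they assign the *maximum loss*

$$\mathcal{ML}(\mathcal F,D,E)=\sup_{s\in\mathcal F}\Big\{\max_Ds-\max_Es\Big\}.\tag{2}$$

Their minimax strategy selects each new point so as to minimize (2). They compare it with the maximum gain strategy, which selects a maximizer of the upper envelope of the functions that fit the data. Their analysis concerns Lipschitz functions. They ask whether the minimax principle can be carried out in the native spaces of radial basis functions, and they expect it to be most useful in high dimension.

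In this article we solve the minimax problem for the whole sequence of evaluations, in the limit of high dimension, for entire radial kernels on balls and spheres. As is usual in decision theory, mixed (randomized) strategies are admitted. For example, take the kernel $e^{-\|x-y\|^2/2}$, the unit ball, and functions of norm at most one. With $\alpha n$ exact evaluations, $0<\alpha\le1$, the best possible worst-case expected loss tends to

$$\big(1-2e^{\sqrt\alpha-1}+e^{\alpha-1}\big)^{1/2}.$$

This is zero at $\alpha=1$, so a near-maximizer of a multi-modal function costs no more evaluations than one finite-difference gradient. Every deterministic strategy with that budget has a worst-case loss above $0.51$ for large $n$. We also prove that for Matérn and inverse multiquadric kernels no fixed multiple of $n$ makes the loss vanish.

Worst-case optimal search for Lipschitz functions goes back to Sukharev [16]. For convex symmetric function sets, deterministic optimization is essentially as hard as uniform approximation [11, 17]. Bull [3] found the optimal rate in $N$ for Matérn spaces of fixed dimension, where randomization does not improve it. Kunsch [10] showed that randomization can break the curse of dimensionality for uniform approximation in Hilbert spaces, but with general linear measurements in place of function values. Krieg, Novak and Ullrich [9] bound the possible gain for approximation, and Krieg [8] constructs convex symmetric classes with a large gain for optimization. We know of no earlier determination of the limiting minimax loss, or of the exact threshold, for a standard kernel.

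Several of our tools are borrowed. Generating a short list of candidates from one sample and testing it on another is an idea from dense combinatorial optimization [1, 5, 6]. Recovering many values of a polynomial from its restriction to one curve is familiar from coded computation [18]. The matrix products in Section 4.2 are a polynomial variant of those of Potapov [13].

The article is organized as follows. Section 2 defines the spaces and strategies and settles the deterministic case. Section 3 states the main results. The lower bounds are proved in Section 4, and the strategies are constructed in Section 5. Section 6 contains conclusions and open questions. Three auxiliary proofs are placed in an appendix.

## 2 Problem formulation

Throughout, $\Omega=\{x\in\mathbb R^n:\|x\|\in I\}$, where $I=[0,1]$ (the ball) or $I=\{1\}$ (the sphere). Vectors carry the Euclidean norm and tensors the Frobenius norm.

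### 2.1 Native spaces of radial kernels

A *kernel* means a function $\varphi(\|x-y\|^2)$ with

$$\varphi(u)=\int_0^\infty e^{-tu/2}\,d\mu(t),$$

where $\mu$ is a probability measure, independent of $n$ and not concentrated at $0$. By Schoenberg's theorem [14], these are exactly the nonconstant continuous radial kernels with $\varphi(0)=1$ that are positive definite in every dimension.

**DEFINITION 2.1** *The kernel is* entire *if $\int e^{at}d\mu(t)<\infty$ for every $a$. It is* multiscale *if $d\mu(t)\ge ce^{-at}dt$ on $[t_0,\infty)$ for some $a,c,t_0>0$.*

Gaussian kernels, for which $\mu$ is a point mass, are entire. Matérn kernels and inverse multiquadrics are multiscale, since their measures are inverse gamma and gamma distributions, respectively.

Put $w_j(t,\rho)=e^{-t\rho^2/2}(t^j/j!)^{1/2}$ and

$$\Phi(x)=\big(w_j(\cdot,\|x\|)\,x^{\otimes j}\big)_{j\ge0}\in\bigoplus_{j\ge0}L^2\big(\mu;(\mathbb R^n)^{\otimes j}\big).$$

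Then $\langle\Phi(x),\Phi(y)\rangle=\varphi(\|x-y\|^2)$. The unit ball of the native space is therefore

$$\mathcal F_n=\{\langle h,\Phi(\cdot)\rangle:\|h\|\le1\}.$$

Its members are bounded by one and are equicontinuous, uniformly in $n$.

For $\|x\|=\rho$, the $j$th component of $\Phi(x)$ has squared norm

$$p_j(\rho)=\int e^{-t\rho^2}\frac{(t\rho^2)^j}{j!}\,d\mu(t).$$

This is a mixed Poisson distribution in $j$, stochastically increasing in $\rho$, and $\sum_jp_j(1)s^j=\varphi(2-2s)$. For $q\ge-1$ let

$$\tau_q=\Big(\sum_{j>q}p_j(1)\Big)^{1/2}.$$

These numbers are positive and tend to zero. For an entire kernel they do so faster than any geometric sequence.

### 2.2 Pure and mixed strategies

**DEFINITION 2.2** *A* pure strategy *chooses $x_1,\dots,x_N\in\Omega$, each as a measurable function of the exact values observed before. A* mixed strategy *may also use a random seed independent of $f$. The* minimax loss *is*

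$$V_n(N)=\inf_{\text{mixed strategies}}\ \sup_{f\in\mathcal F_n}\ \mathbb E\Big[f^*-\max_{k\le N}f(x_k)\Big].$$

*The corresponding infimum over pure strategies is denoted $V_n^{\rm pure}(N)$.*

Both strategies of [7] are pure. The following benchmark follows from known arguments [4, 12] and is proved in Appendix A.

**PROPOSITION 2.3** *Fix a kernel and an integer $q\ge0$. If $N=o(n^{q+1})$, then $\liminf V_n^{\rm pure}(N)\ge\tau_q$. If also $N/n^q\to\infty$, then $V_n^{\rm pure}(N)\to\tau_q$, and the maximum gain strategy attains this limit.*

For such budgets, no pure strategy improves asymptotically on maximum gain.

## 3 The minimax loss in native spaces

The limit of $V_n$ is itself a maximum loss of the form (2), for a problem in at most two variables. Let

$$\Psi(s,\rho)=\big(w_j(\cdot,\rho)(\rho s)^j\big)_{j\ge0}\in\bigoplus_{j\ge0}L^2(\mu),\qquad |s|\le1,\ \rho\in I.$$

The inner product of $\Psi(s,\rho)$ and $\Psi(s',\rho')$ is $\varphi(\rho^2+\rho'^2-2\rho\rho'ss')$. In particular, $\Psi$ is continuous.

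**DEFINITION 3.1** *Let $\mathcal G=\{\langle h,\Psi(\cdot)\rangle:\|h\|\le1\}$ and $E_\alpha=[-\sqrt\alpha,\sqrt\alpha]\times I$. The* limiting loss *is*

$$V(\alpha)=\mathcal{ML}(\mathcal G,E_1,E_\alpha),\qquad0<\alpha\le1.$$

The main result is the following.

**THEOREM 3.2** *Let the kernel be entire, and let $n\to\infty$ with $N/n\to\alpha>0$. Then*

$$V_n(N)\longrightarrow V(\min\{\alpha,1\}).$$

*In particular, $V_n(n)\to0$.*

The next proposition shows that the threshold $N=n$ is sharp and evaluates the limit.

**PROPOSITION 3.3** *For every kernel, $V$ is continuous, is positive on $(0,1)$, and satisfies*

$$V(\alpha)^2\le1-2\varphi(2-2\sqrt\alpha)+\varphi(2-2\alpha).\tag{3}$$

*Equality holds on the sphere. It also holds on the ball if $\mu$ is supported in $[0,1]$.*

**Proof** Continuity follows from that of $\Psi$. The set $\mathcal G$ contains a nonzero function $s\,k(\rho)$ with $k\ge0$, whose loss is $(1-\sqrt\alpha)\max k$. This proves positivity.

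By stochastic monotonicity,

$$\|\Psi(s,\rho)-\Psi(\sqrt\alpha s,\rho)\|^2=\sum_jp_j(\rho)s^{2j}(1-\alpha^{j/2})^2\le\sum_jp_j(1)(1-\alpha^{j/2})^2.$$

The last sum is the right hand side of (3), so (3) follows.

For equality when $\alpha<1$, take $h$ to be the unit vector in the direction of $\Psi(1,1)-\Psi(\sqrt\alpha,1)$. Then $\langle h,\Psi(s,\rho)\rangle$ is a nonnegative mixture of the functions $s^j\rho^je^{-t\rho^2/2}$ with $j\ge1$ and $t\in\operatorname{supp}\mu$. In both stated cases, each of these is largest on $E_\alpha$ at $(\sqrt\alpha,1)$. The loss is therefore at least $\|\Psi(1,1)-\Psi(\sqrt\alpha,1)\|$. ∎

Theorem 3.2 fails if the assumption on the kernel is dropped.

**THEOREM 3.4** *(a) For every kernel, $V_n(N)\to0$ if $N/n\to\infty$.*

*(b) For every multiscale kernel and every positive integer $K$,*

$$\liminf_{n\to\infty}V_n(Kn)>0.$$

## 4 Lower bounds for the minimax loss

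In both proofs of this section $f$ is drawn at random from $\mathcal F_n$. It suffices to bound the average loss uniformly over pure strategies, since one may condition on the seed of a mixed one.

### 4.1 Functions of one hidden direction

**Proof of the lower bound in Theorem 3.2** We may assume $\alpha<1$. Let $g=\langle h,\Psi\rangle\in\mathcal G$, and let $a$ be uniform on the unit sphere. The coefficients $(h_ja^{\otimes j})_j$ define a function $f_a\in\mathcal F_n$ with

$$f_a(\rho x)=g(\langle a,x\rangle,\rho),\qquad\|x\|=1.$$

Its maximum is $\max_{E_1}g$.

Orthonormalize the evaluation points as they arrive, inserting an arbitrary new direction whenever a point depends linearly on the earlier directions. This gives $e_1,\dots,e_N$. The numbers $\langle a,e_1\rangle,\dots,\langle a,e_k\rangle$ determine the first $k$ observations. Given these numbers, the remaining component of $a$ is uniform on a sphere in the orthogonal complement.

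Hence $(\langle a,e_k\rangle)_{k\le N}$ is distributed as the first $N$ coordinates of $a$, and its squared norm tends to $\alpha$ in probability. Every observed value is thus a value of $g$ on $E_{\alpha'}$, for a random $\alpha'$ tending to $\alpha$ in probability. The average loss is at least $\max_{E_1}g-\max_{E_\alpha}g-o(1)$. Now take the supremum over $g$. ∎

### 4.2 Functions with rotating level sets

For Theorem 3.4(b) we use a function whose level sets are hyperplanes, with a normal that depends on the level. An evaluation measures only the normal belonging to the level that it has reached.

For a power series $Y(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$, put $\|Y\|_r=\sum_jr^j\|T_j\|$. The series of finite norm form a Banach algebra, since symmetrization does not increase the norm of a tensor product. The following lemma is proved in Appendix A.

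**LEMMA 4.1** *Let the kernel be multiscale. There are $r\ge1$ and functions $\psi,\chi$ on $[0,1]$, independent of $n$, with*

$$0\le\psi(\rho)\le\psi(1),\qquad\psi(1)>0,\qquad0\le\rho\chi(\rho)\le\chi(1)=1,$$

*such that $x\mapsto\psi(\|x\|)\,Y(\chi(\|x\|)x)$ belongs to $\mathcal F_n$ whenever $\|Y\|_r\le8r$.*

**Proof of Theorem 3.4(b)** Let $N=Kn$ and $\theta=1/(64r)$. For $W=(b_0,\dots,b_N)\in(\mathbb R^n)^{N+1}$ put

$$b(y)=\sqrt{1-\theta^2}\,\sum_{d=0}^N(\theta y)^db_d.$$

Let $O$ be the set where all $\|b_d\|<4$, and $O_0$ the set where all $\|b_d\|\le2$.

For $W\in O$, the map $Y\mapsto\langle b(Y(\cdot)),\cdot\rangle$ takes the ball $\|Y\|_r\le8r$ into itself. Its Lipschitz constant there is at most $4r\theta(8/7)^2<1/2$. It therefore has a fixed point:

$$Y(x)=\langle b(Y(x)),x\rangle.$$

For $\|x\|\le1$, the function $y\mapsto y-\langle b(y),x\rangle$ has slope in $[1/2,3/2]$ on $[-8r,8r]$, and $Y(x)$ is its only zero there.

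Let $f$ be the function obtained from $Y$ by Lemma 4.1. Evaluations of $f$ reveal no more than values $y_k=Y(x_k)$ at adaptively chosen points $x_k$ of the unit ball. We work with these points and values.

Draw $W$ with density proportional to $p(W)=e^{-n\|W\|^2/2}$ on $O$. By Gaussian concentration, $\mathbb P(O_0)\to1$ and $\|b(1)\|\to1$ in probability. The slope bound gives $Y(b(1)/\|b(1)\|)\to1$, so $\mathbb Ef^*\ge\psi(1)-o(1)$. It remains to find a constant $\eta_*\in(0,1)$ such that all $y_k\le1-\eta_*$ with probability tending to one.

*Step 1: the conditional distribution.* We claim that, given $y_1,\dots,y_k$, the vector $W$ has a density on the affine space

$$A_k=\{W:\langle b(y_i),x_i\rangle=y_i,\ i\le k\}$$

that is proportional to $p\,\mathbf 1_OJ_k$, where $1\le J_k\le3^k$.

Suppose this holds for $k-1$, and write $\ell_y(W)=\langle b(y),x_k\rangle$. On $A_{k-1}\cap O$, the observation $y_k$ is a smooth function of $W$ with level sets $\{\ell_y=y\}$. Its gradient along $A_{k-1}$ is

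$$\frac{\nabla\ell_y}{1-\partial_y\ell_y(W)},\qquad y=y_k.$$

The numerator depends only on $y$. If it vanishes at an attained level, then $y_k$ is constant and the distribution does not change. Otherwise, by the coarea formula, conditioning multiplies the density on the level set by a constant times $1-\partial_y\ell_y(W)\in[1/2,3/2]$. This proves the claim.

*Step 2: perturbations that preserve the data.* Define real matrix polynomials by $\Theta_0=\mathrm{Id}$ and

$$\Theta_i(\zeta)=\Theta_{i-1}(\zeta)\Big(\mathrm{Id}-\Pi_i+\frac{\zeta-\theta y_i}{2}\,\Pi_i\Big),$$

where $\Pi_i$ is the orthogonal projection onto the span of $\Theta_{i-1}(\theta y_i)^{\rm T}x_i$. Then $\Theta_k$ has degree at most $k$ and is a contraction for complex $|\zeta|\le1$. Moreover, $x_i^{\rm T}\Theta_k(\theta y_i)=0$ for $i\le k$.

Condition on $y_1,\dots,y_{k-1}$. Suppose that $y_i\le1-\eta$ for all $i\le k_0$, where $0<\eta<1$ and $0\le k-1-k_0\le n/2$. Then

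$$|\det\Theta_{k_0}(\theta)|\ge(\theta\eta/2)^{Kn}.$$

Consequently, at most $n/4$ singular values of $\Theta_{k_0}(\theta)$ lie below

$$\sigma=(\theta\eta/2)^{4K}.$$

Let $w_v$ be the coefficient sequence of the polynomial $\Theta_{k_0}(\zeta)v$. Parseval's identity gives $\|w_v\|\le\|v\|$, and translation by $w_v$ preserves $A_{k_0}$. The later observations impose at most $n/2$ linear conditions on $v$. Hence there is a subspace $X$ of dimension at least $n/4$ such that, for $v\in X$,

$$A_{k-1}+w_v=A_{k-1},\qquad\|\Theta_{k_0}(\theta)v\|\ge\sigma\|v\|.\tag{4}$$

*Step 3: the top normal cannot be predicted.* Fix $\delta\in(0,1)$ with $3^Ke^{1/2}\delta^{1/4}\le e^{-1}$, and put $\eta'=(\sigma\delta/10)^2$. Consider

$$B=\{W\in A_{k-1}\cap O_0:\|b(1)-x_k\|^2\le6\eta'\}.$$

Let $S$ be a maximal symmetric $\delta$-separated subset of the unit ball of $X$ that contains $0$. It is a $\delta$-net, so $|S|\ge\delta^{-n/4}$.

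The sets $B+w_v$, $v\in S$, lie in $A_{k-1}\cap O$. They are disjoint, because by (4) the corresponding shifts of $b(1)$ differ by at least $\sigma\delta/2>2\sqrt{6\eta'}$. Also,

$$p(W+w_v)+p(W-w_v)\ge2e^{-n/2}p(W).$$

Summing over $S$ and using Step 1, we obtain

$$\mathbb P(B\mid y_1,\dots,y_{k-1})\le3^Ne^{n/2}\delta^{n/4}\le e^{-n}.\tag{5}$$

If $y_k>1-\eta'$, the slope bound gives $\langle b(1),x_k\rangle\ge1-3\eta'/2$. If also $W\in O_0$ and $\|b(1)\|\le1+\eta'$, it follows that $W\in B$.

Finally, divide the evaluations into at most $3K$ consecutive blocks of length at most $n/2$. Put $\eta_0=1/2$, and obtain $\eta_{l+1}$ from $\eta_l$ as $\eta'$ was obtained from $\eta$. These positive numbers decrease and do not depend on $n$. The event that $W\in O_0$ and $\|b(1)\|\le1+\eta_{3K}$ has probability $1-o(1)$.

Call an observation in block $l\ge1$ exceptional if it exceeds $1-\eta_l$. By (5), the probability that the above event occurs and $y_k$ is the first exceptional observation is at most $e^{-n}$. A union bound over $k$ completes the proof, with $\eta_*=\eta_{3K}$. ∎

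## 5 Solution methods

The optimal strategy first identifies a good point implicitly, at the cost of a small fraction of $n$ evaluations. That point is nearly parallel to the gradient there. The strategy then measures this gradient at a cost of one evaluation per coordinate, without visiting the point.

Constants in this section do not depend on $n$ or $f$. All terms $o(1)$ and $o_P(1)$, the latter denoting convergence to zero in probability, are uniform over $f\in\mathcal F_n$.

### 5.1 Extension from a sphere

The following lemma is proved in Appendix A.

**LEMMA 5.1** *Let $n\ge3$, $f\in\mathcal F_n$ and $\rho\in I$. There are symmetric tensors $T_j$ with*

$$\|T_j\|\le2^{j/2}\tau_{j-1}\tag{6}$$

*such that the polynomials $F_q(z)=\sum_{j\le q}\langle T_j,z^{\otimes j}\rangle$ satisfy*

$$\max_{\|x\|=1}|f(\rho x)-F_q(x)|\le\tau_q,\qquad\mathbb E|f(\rho x)-F_q(x)|^2\le C_qn^{-q-1},\tag{7}$$

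*where the expectation is over the uniform distribution on the unit sphere.*

For an entire kernel, $F=\lim_qF_q$ is holomorphic on $\mathbb C^n$, and $F(x)=f(\rho x)$ on the real unit sphere. By (6), $F$ and its first two derivatives are bounded on every ball of $\mathbb C^n$ by constants depending only on the kernel and the radius. We write $F^\rho$ when $\rho$ needs to be shown.

A random perturbation that is small in every fixed direction hardly affects such a function, even when its length is large.

**LEMMA 5.2** *Let $H(z)=\sum_j\langle T_j,z^{\otimes j}\rangle$ satisfy (6), where the kernel is entire or the degree is bounded by a constant. Let $z$ be fixed and $w$ random in $\mathbb C^n$, with $\|z\|,\|w\|\le A$ and*

$$\mathbb E|\langle w-z,v\rangle|^2\le\eta^2\|v\|^2\quad\text{for all }v\in\mathbb C^n.$$

*Then $\mathbb E|H(w)-H(z)|^2+\mathbb E\|\nabla H(w)-\nabla H(z)\|^2\le C_A\eta$.*

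**Proof** Let $\Delta=w^{\otimes j}-z^{\otimes j}$ with $j\ge1$, and let primes denote independent copies. Then

$$\langle\Delta,\Delta'\rangle=\big(\langle w,w'\rangle^j-\langle z,w'\rangle^j\big)-\big(\langle w,z\rangle^j-\langle z,z\rangle^j\big)$$

has $L^2$ norm at most $2jA^{2j-1}\eta$. This $L^2$ norm equals the Frobenius norm of $\mathbb E\Delta\Delta^*$. Hence every linear map $T$ satisfies

$$\mathbb E\|T\Delta\|^2\le2jA^{2j-1}\eta\,\|T\|^2.$$

Apply this to the homogeneous parts of $H$ and $\nabla H$, and sum their $L^2$ norms. ∎

We shall apply the lemma to random projections. Let $P$ project onto a uniformly random $m$-dimensional subspace of an $n'$-dimensional space containing $z$, where $n'\ge2$. Then $y=(n'/m)Pz$ satisfies

$$\mathbb Ey=z,\qquad\operatorname{Cov}y\preceq\frac2m\|z\|^2\,\mathrm{Id},\qquad\frac{n'}m\|Pz\|^2=\langle y,z\rangle.\tag{8}$$

Indeed, let $\|z\|=1$. The beta distribution of $\|Pz\|^2$ gives the variance $2(n'-m)/(m(n'+2))$ along $z$. The remaining variance is at most $n'/m$ and is shared equally by $n'-1$ directions.

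### 5.2 Construction of a short list of candidates

Fix $\alpha,\varepsilon\in(0,1]$. Let $Z$ be the ball $\|z\|\le\sqrt\alpha$, and let $\Pi$ be the nearest-point map onto $Z$.

**LEMMA 5.3** *Let $H=F_q$, or $H=F$ if the kernel is entire, and put $G(z)=H(z)-\varepsilon\|z\|^2/2$. If $z\in Z$ and $G(z)\ge\max_ZG-\gamma$, then*

$$\|z-\lambda\nabla H(z)\|\le C\sqrt\gamma/\varepsilon\quad\text{for some }\lambda\in[0,1/\varepsilon].$$

*Here $C$ depends only on $q$ in the first case and only on the kernel in the second.*

**Proof** The point $z^+=\Pi(z+\nabla G(z)/\varepsilon)=\Pi(\nabla H(z)/\varepsilon)$ has the form $\lambda\nabla H(z)$ with $\lambda\in[0,1/\varepsilon]$. With $d=\|z^+-z\|$, the projection inequality gives $\langle\nabla G(z),z^+-z\rangle\ge\varepsilon d^2$.

Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla G$ on the unit ball. Moving the fraction $\varepsilon/\Lambda$ of the way from $z$ to $z^+$ increases $G$ by at least $\varepsilon^2d^2/(2\Lambda)$. This cannot exceed $\gamma$. ∎

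**LEMMA 5.4** *Fix also $q\ge1$ and $\delta\in(0,1)$. There are constants $k_0,C_0$ for which the following holds when $n$ is large. Draw a uniformly random orthonormal basis, let $U$ be the span of its first $k_0$ vectors, and put $n'=n-k_0$. There is a list of at most $C_0$ points of $Z\cap U^\perp$, determined by $f$, $\rho$ and these $k_0$ vectors, with two properties.*

1. *Let $z^*\in Z$ be fixed, with $\|z^*-\lambda\nabla F_q(z^*)\|\le\delta$ for some $\lambda\in[0,1/\varepsilon]$. With probability at least $1-\delta$, some listed point is within $4\delta$ of $z^*$.*
2. *Fix $\beta\in(0,1]$, and let $L$ be spanned by $m=\lfloor\beta n'\rfloor$ further basis vectors. Then $C_0m$ evaluations give the projection $P_Lz$ and the norm $\|z\|$ of every listed $z$, with errors $o_P(1)$.*

**Proof** Take $k_0=qM$, and divide the first $k_0$ vectors into groups $\mathcal U_1,\dots,\mathcal U_q$ of size $M$. Put

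$$y_l=\frac{n-(l-1)M}{M}\sum_{u\in\mathcal U_l}\langle u,z^*\rangle u.$$

Let $z_l$ be the component of $z^*$ orthogonal to the earlier groups. Then $\mathbb E\|z_l-z^*\|^2\le k_0/n$. Conditionally on the earlier groups, (8) gives

$$\mathbb E\|S(y_l-z_l)\|^2\le\frac2M\|S\|^2,\qquad\mathbb E\|Sy_l\|^2\le3\|S\|^2$$

for every linear map $S$ determined by those groups. Replacing one argument at a time, we obtain

$$\mathbb E\Big\|\sum_{j=1}^qjT_j(y_1,\dots,y_{j-1},\cdot)-\nabla F_q(z^*)\Big\|\le C_q\Big(M^{-1/2}+\sqrt{k_0/n}\Big).\tag{9}$$

Choose $M$ so that this is at most $\varepsilon\delta^2/3$ for large $n$. With probability at least $1-\delta/3$, the sum in (9), multiplied by $\lambda$, is then within $2\delta$ of $z^*$.

That vector is a linear combination of the boundedly many vectors

$$g_{\mathbf u}=n^{(j-1)/2}\,T_j(u_1,\dots,u_{j-1},\cdot),\qquad1\le j\le q,\quad u_l\in\mathcal U_l.$$

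We have $n\,\mathbb E\langle u,z^*\rangle^2\le1$ and $\mathbb E\|g_{\mathbf u}\|^2\le C$. So, with probability at least $1-\delta/3$, all the coefficients and all the norms $\|g_{\mathbf u}\|$ are below a constant. On this event, rounding the coefficients to a fixed finite grid changes the combination by at most $\delta$.

Let the list consist of the points $\Pi(P_{U^\perp}\sum a_{\mathbf u}g_{\mathbf u})$, with $(a_{\mathbf u})$ in this grid. Since $\|P_Uz^*\|=o_P(1)$, property 1 follows.

For property 2, let $u_j$ be one of the basis vectors of $L$. We estimate $\langle g_{\mathbf u},u_j\rangle$ by

$$\frac{n^{(j-1)/2}j^{j/2}}{2^j\,j!}\sum_{s\in\{-1,1\}^j}s_1\cdots s_j\,f\Big(\frac{\rho}{\sqrt j}\sum_{l=1}^js_lu_l\Big).$$

By polarization, this is exact if $f(\rho\,\cdot)$ is replaced by $F_j$. Each evaluation point is uniform on the sphere of radius $\rho$. By (7), the mean square error is therefore $O(n^{j-1}n^{-j-1})=O(n^{-2})$.

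Summing over the basis of $L$, we get $P_Lg_{\mathbf u}$ with error $o_P(1)$. By (8), the norm of each $P_{U^\perp}\sum a_{\mathbf u}g_{\mathbf u}$ is $\sqrt{n'/m}$ times the norm of its projection onto $L$, up to $o_P(1)$. This determines the scaling performed by $\Pi$, and property 2 follows. ∎

**Proof of Theorem 3.4(a)** Given $\varepsilon$, choose $q$ with $\tau_q\le\varepsilon$. Choose finitely many radii such that every $f\in\mathcal F_n$ reaches $f^*-\varepsilon$ on one of the corresponding spheres. For that radius, a maximizer $z^*$ of $F_q(z)-\varepsilon\|z\|^2/2$ on the unit ball satisfies $F_q(z^*)\ge f^*-3\varepsilon$.

Apply Lemma 5.4 to every radius, with $\alpha=\beta=1$ and a sufficiently small $\delta\le\varepsilon$. After $O(n)$ evaluations, all listed points are known up to $o_P(1)$. By Lemma 5.3 with $\gamma=0$, one of them has $F_q(z)\ge f^*-4\varepsilon$ with probability at least $1-\varepsilon$.

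For each computed point $z$, taken in the unit ball, evaluate $f$ at $\rho(z+\sqrt{1-\|z\|^2}\,e)$, where $e$ is a new uniform unit vector orthogonal to $z$. By Lemma 5.2 and (7), the value is at least $F_q(z)-\varepsilon-o_P(1)$. The expected loss is thus at most $7\varepsilon+o(1)$. ∎

### 5.3 Measuring a gradient at a remote point

Extrapolating each partial derivative separately would cost many evaluations per coordinate. The next lemma avoids this by encoding all of them in one function of one variable. A dot denotes the bilinear product on $\mathbb C^n$.

**LEMMA 5.5** *Let the kernel be entire and fix $A>1$. Let $u,e,v_1,\dots,v_{2m}$ be given orthonormal vectors in $\mathbb R^n$, and put*

$$w=Au-i\sqrt{A^2-1}\,e,\qquad c_k=v_{2k-1}+iv_{2k}.$$

*From values of $F$ on the real unit sphere one can compute*

1. *$F(w)$ with error $o(1)$, using $o(n)$ values;*
2. *the vector $(\nabla F(w)\cdot c_k)_{k\le m}$ with Euclidean error $o(1)$, using $2m+o(n)$ values.*

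**Proof** Consider the complexified great circle

$$x(\zeta)=\frac{\zeta+\zeta^{-1}}2\,u+\frac{\zeta-\zeta^{-1}}{2i}\,e.$$

It is a real unit vector for $|\zeta|=1$, and $x(\zeta_0)=w$ for $\zeta_0=A+\sqrt{A^2-1}$. Let $\mathcal A$ be the annulus $1\le|\zeta|\le\zeta_0+1$. Call a positive sequence *negligible* if its $n$th root tends to zero. Negligibility is preserved by taking square roots and by multiplication by $C^n$.

The functions $F(x(\zeta))$ and $g(\zeta)=\nabla F(x(\zeta))$ are holomorphic for $\zeta\ne0$. They are bounded by a constant $C_R$ on $R^{-1}\le|\zeta|\le R$. Their Laurent coefficients of order $d$ are thus at most $C_RR^{-|d|}$, for every $R>1$.

For each fixed $k$, truncation to $|d|\le n/k$ therefore causes an error below $e^{-kn}$ on $\mathcal A$ once $n$ is large. A diagonal choice gives $D=o(n)$ such that truncation to $|d|\le D$ causes a negligible error.

We use the following fact twice. Suppose that a function is within $\nu$ of a Laurent polynomial of degree $d$ on $\mathcal A$, and that its values at the $(2d+1)$st roots of unity are known within $\nu$. The discrete Fourier transform gives each coefficient within $2\nu$. It hence gives the function on all of $\mathcal A$ within $C^{d+1}\nu$.

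In particular, $2D+1$ evaluations give $F(x(\zeta))$ on $\mathcal A$ within a negligible bound $\nu_n$. This proves part 1.

For part 2, fix $\eta\in(0,1)$ and put $\zeta_k=\zeta_0+k\eta/m$ for $1\le k\le m$. Define $h$ by requiring that $\zeta^mh(\zeta)$ be a vector polynomial of degree less than $2m$, with

$$h(\zeta_k)=c_k,\qquad h(1/\zeta_k)=0.$$

Put $v(\zeta)=h(\zeta)+\overline{h(1/\bar\zeta)}$. This Laurent polynomial has degree at most $m$ and satisfies $v(\zeta_k)=c_k$. On the unit circle it is real and orthogonal to $u$ and $e$. The denominators in Lagrange's formula obey

$$\prod_{l\ne k}|\zeta_k-\zeta_l|=(\eta/m)^{m-1}(k-1)!\,(m-k)!\ge(\eta/6)^{m-1},\qquad|\zeta_k-1/\zeta_l|\ge\zeta_0-1.$$

Thus $\|v\|\le C_\eta^n$ on $\mathcal A$. The scalar function

$$Q(\zeta)=g(\zeta)\cdot v(\zeta)$$

is consequently within a negligible error of a Laurent polynomial of degree $m+D$.

For $|\zeta|=1$, one new evaluation gives $Q(\zeta)$ with negligible error. To see this, evaluate $F$ at the unit vector in the direction of $x(\zeta)+\sqrt{\nu_n}\,v(\zeta)$. Since $v(\zeta)\perp x(\zeta)$, the result is

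$$F(x(\zeta))+\sqrt{\nu_n}\,Q(\zeta)+O(\nu_n\|v(\zeta)\|^2),$$

and its first term is already known within $\nu_n$.

Hence $2(m+D)+1$ new evaluations give all the numbers $Q(\zeta_k)=g(\zeta_k)\cdot c_k$ with negligible error. By the Cauchy–Schwarz and Bessel inequalities,

$$\sum_k|(g(\zeta_k)-g(\zeta_0))\cdot c_k|^2\le\eta\int_{\zeta_0}^{\zeta_0+\eta}\sum_k|g'(\zeta)\cdot c_k|^2\,d\zeta\le2\eta^2\max_{\mathcal A}\|g'\|^2.$$

The total error is at most $C\eta+o(1)$, with $C$ independent of $\eta$. Letting $\eta$ tend to zero sufficiently slowly proves part 2. ∎

### 5.4 The algorithm attaining the minimax loss

---

**Algorithm 1** A mixed strategy for an entire kernel

**Require:** Parameters $\alpha,\varepsilon,\delta,q$ as in Lemma 5.4, a number $\beta>0$ with $\alpha+\beta<1$, and a finite set $I_0\subset I$. Put $A=3/\beta$.

1. Draw the random basis of Lemma 5.4. Among its last $n'$ vectors, reserve two vectors $e,e'$ and two further disjoint groups. These span spaces $L$ and $L'$ of dimensions $m=\lfloor\beta n'\rfloor$ and $m'=2\lfloor\alpha n'/2\rfloor$.
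2. For every $\rho\in I_0$ and every listed $z$, estimate $\|z\|$ and $y=(n'/m)P_Lz$ by Lemma 5.4. Stop if an estimate of $y$ has norm above $A$.
3. With the estimated $y$, form
$$w=y+\sqrt{A^2-\|y\|^2}\,e'-i\sqrt{A^2-1}\,e.$$
Estimate $F^\rho(w)$ by part 1 of Lemma 5.5. Select the pair $(\rho,z)$ with the largest estimate of $\operatorname{Re}F^\rho(w)-\varepsilon\|z\|^2/2$.
4. For this pair, apply part 2 of Lemma 5.5 to the basis of $L'$. Let $d\in L'$ have the real and imaginary parts of the output as its coordinates.
5. For every $\lambda\in\delta\mathbb Z\cap[0,1/\varepsilon]$, let $x_\lambda$ be the point of the unit ball nearest to $\lambda d/\alpha$. Evaluate $f$ at $\rho(x_\lambda+\sqrt{1-\|x_\lambda\|^2}\,e)$.

**Return:** The best evaluated point.

---

**Proof of the upper bound in Theorem 3.2** Fix $\alpha,\varepsilon\in(0,1)$. We show that, for large $n$, a budget of $(\alpha+\varepsilon)n$ evaluations gives an expected loss of at most $V(\alpha)+C\varepsilon$. In this proof $C$ depends only on the kernel. The theorem then follows from the continuity of $V$.

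*Parameters and cost.* Put $\delta=\alpha^2\varepsilon^4$. Choose $q$ such that $\|\nabla F-\nabla F_q\|\le\varepsilon\delta$ on the unit ball. Choose $I_0$ such that every $\Psi(s,\rho)$ is within $\varepsilon$ of some $\Psi(s,\rho')$ with $\rho'\in I_0$. Finally choose $\beta<1-\alpha$ with $C_0|I_0|\beta\le\varepsilon/2$.

Step 2 uses at most $\varepsilon n/2$ evaluations. Steps 3 and 5 use $o(n)$, and Step 4 uses $\alpha n+o(n)$. The budget is therefore respected.

*The target value.* Put

$$G^\rho(z)=F^\rho(z)-\varepsilon\|z\|^2/2,\qquad G^*=\max_{\rho\in I_0}\max_{z\in Z}G^\rho(z).$$

We first prove that

$$G^*\ge f^*-V(\alpha)-2\varepsilon\tag{10}$$

for large $n$. Write $f=\langle h,\Phi\rangle$, and let $\rho^*a$ be a maximizer, with $\|a\|=1$. Define

$$\widetilde F^\rho(z)=\sum_j\langle\widetilde T_j,z^{\otimes j}\rangle,\qquad\widetilde T_j=\rho^j\int w_j(t,\rho)h_j(t)\,d\mu(t).$$

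Then $\|\widetilde T_j\|\le p_j(\rho)^{1/2}\le\tau_{j-1}$, and $\widetilde F^\rho=F^\rho$ on the unit sphere.

The function $g(s,\rho)=\widetilde F^\rho(sa)$ belongs to $\mathcal G$, with coefficients $\langle h_j,a^{\otimes j}\rangle$, and $g(1,\rho^*)=f^*$. By Definition 3.1, there are $|s|\le\sqrt\alpha$ and $\rho\in I_0$ with

$$g(s,\rho)\ge f^*-V(\alpha)-\varepsilon.$$

Apply Lemma 5.2 to both $F^\rho$ and $\widetilde F^\rho$, with $z=sa$ and $w=sa+\sqrt{1-s^2}\,u$, where $u$ is a uniform unit vector orthogonal to $a$. The two functions agree at $w$. Hence $F^\rho(sa)=g(s,\rho)+o(1)$, which proves (10).

*The selected candidate.* A maximizer defining $G^*$ satisfies the hypothesis of property 1 in Lemma 5.4, by Lemma 5.3 with $\gamma=0$ and the choice of $q$. With probability at least $1-\delta$, some listed pair therefore has $G^\rho(z)\ge G^*-C\delta$.

Condition on the first $k_0$ basis vectors, so that the lists are fixed. For a listed $z$, the exact vector $y$ has norm at most $2/\beta$, so the probability of stopping in Step 2 tends to zero. The vectors $e,e'$ are each uniform on the unit sphere of $U^\perp$, and their coefficients in $w$ are bounded by $A$. By (8), the point $w$ formed from the exact $y$ satisfies Lemma 5.2 with $\eta=O(n^{-1/2})$. Using the estimated $y$ changes $w$ by $o_P(1)$. Thus

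$$F^\rho(w)=F^\rho(z)+o_P(1),\qquad\nabla F^\rho(w)=\nabla F^\rho(z)+o_P(1).\tag{11}$$

The lists have bounded length, so (11) holds simultaneously for all pairs. It follows that, with probability at least $1-\delta-o(1)$, the selected pair satisfies

$$G^\rho(z)\ge G^*-C\delta.\tag{12}$$

*The final point.* The vector $\nabla F^\rho(z)$ is real. By (11) and Lemma 5.5,

$$d=P_{L'}\nabla F^\rho(z)+o_P(1).$$

When (12) holds, Lemma 5.3 provides a $\lambda$ in the grid of Step 5 with

$$\|\lambda\nabla F^\rho(z)-z\|\le C\sqrt\delta/\varepsilon=C\alpha\varepsilon.$$

Put $y'=(n'/m')P_{L'}z$. Applying (8) to every listed point gives $\|y'\|^2=\|z\|^2/\alpha+o_P(1)\le1+o_P(1)$. Hence

$$\|x_\lambda-y'\|\le C\varepsilon+o_P(1).$$

For any random $\omega\in[0,1]$, however it depends on the basis, we have $\mathbb E|\langle\omega e,v\rangle|^2\le\|v\|^2/n'$. Lemma 5.2 and (8) therefore give $F^\rho(y'+\omega e)=F^\rho(z)+o_P(1)$ for every listed pair, and so also for the selected one.

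Take $\omega=\sqrt{1-\|x_\lambda\|^2}$. With probability at least $1-\delta-o(1)$, Step 5 then observes a value of at least $G^*-C\varepsilon$. The loss never exceeds $2$, so (10) completes the proof. ∎

## 6 Conclusions and outlook

We have determined the high-dimensional limit of the minimax loss for entire radial kernels on balls and spheres. The limit is already forced by functions of one hidden direction and the radius, and it vanishes exactly when the budget reaches one evaluation per variable. For multiscale kernels, the loss vanishes exactly when the budget is superlinear. In both cases randomization is necessary, since pure strategies retain a positive loss for every polynomial budget.

The results describe the information contained in exact function values. Algorithm 1 takes finite differences with steps smaller than any exponential in $n$, and we have not estimated how large $n$ must be for a given accuracy. It is therefore not a practical method as it stands. Nor does it supply a deterministic certificate. By the proof of Proposition 2.3, the maximum loss (2) after polynomially many observed zeros stays bounded away from zero, however the points were chosen.

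Three questions remain open: the limiting loss for multiscale kernels, the threshold for kernels that are neither entire nor multiscale, and the corresponding results on boxes.

## A Appendix

**Proof of Proposition 2.3** The lower bound is a trace argument in the manner of [12]. Let $E$ be the set evaluated when all answers are zero. Let $\Phi_>$ consist of the components of $\Phi$ with $j>q$, and let $P$ project onto the span of $\Phi_>(E)$.

For independent uniform unit vectors $x,x'$, the operator $\Sigma=\mathbb E\,\Phi_>(x)\otimes\Phi_>(x)$ has squared Hilbert–Schmidt norm

$$\mathbb E\langle\Phi_>(x),\Phi_>(x')\rangle^2\le\mathbb E\langle x,x'\rangle^{2q+2}=O(n^{-q-1}).$$

Hence $\mathbb E\|P\Phi_>(x)\|^2=\operatorname{tr}P\Sigma=O(\sqrt{N/n^{q+1}})=o(1)$, while $\|\Phi_>(x)\|=\tau_q$. For a suitable $x$, let $h$ be the normalization of $\Phi_>(x)-P\Phi_>(x)$. The function $\langle h,\Phi\rangle$ vanishes on $E$ and has the value $\tau_q-o(1)$ at $x$.

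The upper bound follows the analysis of greedy methods in [4]. Given $\varepsilon>0$, take the components of degree at most $q$ on finitely many spheres. They span a space $X$ of dimension $O(n^q)$ that is within $\tau_q+\varepsilon$ of every $\Phi(x)$.

Let $x_k$ be the maximum gain points for $f=\langle h,\Phi\rangle$. Let $e_k$ be the Gram–Schmidt vectors of the $\Phi(x_k)$, with $e_k=0$ in case of dependence. Let $\langle h',\Phi\rangle$, with $\|h'\|\le1$, attain the upper envelope at $x_k$. Then $h'-h$ is orthogonal to $\Phi(x_i)$ for $i<k$, so

$$f^*-f(x_k)\le\langle h'-h,e_k\rangle\langle e_k,\Phi(x_k)\rangle\le\tau_q+\varepsilon+\|P_Xe_k\|+|\langle h,e_k\rangle|.$$

By Bessel's inequality, the average of the last two terms over $k\le N$ is at most $(\sqrt{\dim X}+1)/\sqrt N=o(1)$. ∎

**Proof of Lemma 4.1** Replacing $\mu$ by the smaller measure $ce^{-at}dt$ on $[t_0,\infty)$ can only increase native norms, so we use that measure. Put $B=a+2$. For an integer $m\ge j+1$ we have

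$$e^{-t_0\rho^2/2}(B+\rho^2)^{-m}=\int_{t_0}^\infty e^{-t\rho^2/2}k(t)\,dt,\qquad k(t)=\frac{(t-t_0)^{m-1}e^{-B(t-t_0)/2}}{2^m(m-1)!}.$$

Multiply this function of $\rho=\|x\|$ by $\langle T,x^{\otimes j}\rangle$. The squared native norm of the product is at most

$$\frac{\|T\|^2}c\int_{t_0}^\infty k(t)^2\,\frac{j!}{t^j}\,e^{at}\,dt\le\frac{e^{at_0}\|T\|^2}c\cdot\frac{j!\,(2m-2-j)!}{4^m\,(m-1)!^2}\le\frac{e^{at_0}}c\|T\|^2.\tag{13}$$

Choose an integer $M\ge t_0+1$, and set

$$r=B+1,\qquad\chi(\rho)=\frac{B+1}{B+\rho^2},\qquad\psi(\rho)=\frac{c_1e^{-t_0\rho^2/2}\rho^{2M}}{(B+\rho^2)^{M+1}}.$$

Then $\rho\chi(\rho)\le1$, since $(B-\rho)(1-\rho)\ge0$. The function $\psi$ is nondecreasing, since its logarithmic derivative with respect to $\rho^2$ is at least $(M-1-t_0)/2$.

Moreover, $\psi$ is a fixed linear combination of the functions $e^{-t_0\rho^2/2}(B+\rho^2)^{-l}$ with $1\le l\le M+1$. Applying (13) with $m=j+l$ and summing over $j$, we find that $\psi(\|x\|)Y(\chi(\|x\|)x)$ has native norm at most $Cc_1\|Y\|_r$. A sufficiently small $c_1>0$ gives the result. ∎

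**Proof of Lemma 5.1** We use the following facts from [2, Chapter 5]. The spherical harmonics of degree $j$ form a space of dimension $d_j\ge\binom{n+j-2}{j}$, and $d_j$ increases with $j$. With respect to the uniform probability measure, this space has the reproducing kernel $d_jG_j(\langle x,y\rangle)$, where $G_j$ has degree $j$ and $G_j(1)=1$. A harmonic polynomial $f_j=\langle T_j,x^{\otimes j}\rangle$ with $T_j$ symmetric satisfies

$$\|f_j\|_{L^2}^2=\frac{j!\,\|T_j\|^2}{n(n+2)\cdots(n+2j-2)}.\tag{14}$$

By [15], a continuous positive definite function of $\langle x,y\rangle$ on the sphere has nonnegative coefficients with respect to the $G_j$. In particular, $s^k$ is a convex combination of $G_0(s),\dots,G_k(s)$. On the sphere of radius $\rho$ our kernel is therefore

$$\sum_kp_k(\rho)s^k=\sum_jB_jG_j(s),\qquad B_j\ge0,\qquad\sum_{j>q}B_j\le\tau_q^2.$$

By Mercer's theorem, the harmonic components $f_j$ of $f(\rho\,\cdot)$ satisfy $\sum_jd_j\|f_j\|_{L^2}^2/B_j\le1$, with $f_j=0$ when $B_j=0$.

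Since $|f_j|\le\sqrt{d_j}\,\|f_j\|_{L^2}$, the first bound in (7) follows from the Cauchy–Schwarz inequality. The second follows from $\sum_{j>q}\|f_j\|_{L^2}^2\le1/d_{q+1}$. Finally, (14) gives

$$\|T_j\|^2\le B_j\prod_{l=0}^{j-1}\frac{n+2l}{n-1+l}\le2^j\tau_{j-1}^2.\qquad∎$$

## References

[1] S. ARORA, D. KARGER, AND M. KARPINSKI, *Polynomial time approximation schemes for dense instances of NP-hard problems*, Journal of Computer and System Sciences, 58 (1999), pp. 193–210.

[2] S. AXLER, P. BOURDON, AND W. RAMEY, *Harmonic Function Theory*, Springer, New York, second ed., 2001.

[3] A. D. BULL, *Convergence rates of efficient global optimization algorithms*, Journal of Machine Learning Research, 12 (2011), pp. 2879–2904.

[4] R. DEVORE, G. PETROVA, AND P. WOJTASZCZYK, *Greedy algorithms for reduced bases in Banach spaces*, Constructive Approximation, 37 (2013), pp. 455–466.

[5] W. FERNANDEZ DE LA VEGA, R. KANNAN, M. KARPINSKI, AND S. VEMPALA, *Tensor decomposition and approximation schemes for constraint satisfaction problems*, in Proceedings of the 37th ACM Symposium on Theory of Computing, 2005, pp. 747–754.

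[6] O. GOLDREICH, S. GOLDWASSER, AND D. RON, *Property testing and its connection to learning and approximation*, Journal of the ACM, 45 (1998), pp. 653–750.

[7] S. JAKOBSSON, P. LINDROTH, AND A.-B. STRÖMBERG, *A minimax strategy for global optimization*, Preprint 2011:16, Department of Mathematical Sciences, Chalmers University of Technology and University of Gothenburg, 2011.

[8] D. KRIEG, *Randomized versus deterministic optimization for convex and symmetric input classes*, arXiv:2611.37642, 2026.

[9] D. KRIEG, E. NOVAK, AND M. ULLRICH, *On the power of adaption and randomization*, arXiv:2406.07108, 2024.

[10] R. J. KUNSCH, *Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods*, Journal of Complexity, 48 (2018), pp. 15–35.

[11] E. NOVAK, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, vol. 1349 of Lecture Notes in Mathematics, Springer, Berlin, 1988.

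[12] K. YU. OSIPENKO AND O. G. PARFENOV, *Ismagilov type theorems for linear, Gel'fand and Bernstein n-widths*, Journal of Complexity, 11 (1995), pp. 474–492.

[13] V. P. POTAPOV, *The multiplicative structure of J-contractive matrix functions*, American Mathematical Society Translations, Series 2, 15 (1960), pp. 131–243.

[14] I. J. SCHOENBERG, *Metric spaces and completely monotone functions*, Annals of Mathematics, 39 (1938), pp. 811–841.

[15] I. J. SCHOENBERG, *Positive definite functions on spheres*, Duke Mathematical Journal, 9 (1942), pp. 96–108.

[16] A. G. SUKHAREV, *Minimax Models in the Theory of Numerical Methods*, Kluwer, Dordrecht, 1992.

[17] G. W. WASILKOWSKI, *Some nonlinear problems are as easy as the approximation problem*, Computers and Mathematics with Applications, 10 (1984), pp. 351–363.

[18] Q. YU, S. LI, N. RAVIV, S. M. M. KALAN, M. SOLTANOLKOTABI, AND A. S. AVESTIMEHR, *Lagrange coded computing: Optimal design for resiliency, security, and privacy*, in Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics, 2019, pp. 1215–1225.
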